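\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=orange,linkcolor=blue]{hyperref}

\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\LN}{LN}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Generalised Implicit Dynamics\\ of In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In-context learning (ICL) lets a transformer adapt its predictions to a prompt while its parameters stay fixed. Innocenti and Achour \cite{innocenti} showed that, at every position of every Pre-LayerNorm block, the context can nevertheless be traded for a rank-one update of one weight matrix and an update of one bias. Here we prove their theorem, with the same updates, by one chain of equalities that needs no lemma and no intermediate architecture. We move both updates outside the feedforward network, where they shift its input and its output. The underlying cancellation is the one in earlier proofs, and the simplification lies in removing the steps around it. We also show that (i) the same chain applies to other architectures and to stacks of blocks, and (ii) the two shifts are forced, in a precise sense.
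\end{abstract}

\section{Motivation and main result}
\label{sec:main}

A large language model can pick up a task from a few examples placed in its prompt \cite{brown}. One way to study this ``in-context learning'' (ICL) is to ask which change of parameters would have had the same effect as the examples. Dherin et al.\ \cite{dherin} gave an exact answer for a layer such as self-attention followed by a multi-layer perceptron (MLP): a rank-one change of the first MLP matrix. Innocenti and Achour \cite{innocenti} extended the answer to all positions and all blocks of the Pre-LayerNorm (Pre-LN) architecture \cite{ba,xiong}.

The proof in \cite{innocenti} has four stages, which add positions, blocks, skip connections and normalisation in turn. The last stage refers back to the computation made in the third. Independently, Goldwaser et al.\ \cite{goldwaser} treated a large family of blocks by defining input and output controllability, proving a general theorem from these properties, and checking them in separate lemmas (Lemmas 2 and 3 for the present block). The shortest arguments we know are the direct computations for a Gemma block in \cite[Theorem 1]{goldwaser} and for blocks with skips in the revised version of \cite[Theorem C.2]{dherin}. These work inside the MLP in two steps. They first multiply out the updated weights to match the pre-activations, and then substitute the result into the block to match the outputs. Our contribution is a proof that leaves the MLP intact and compares the outputs directly.

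We use the setting of \cite{innocenti}. A \textit{contextual layer} $\m A$ is any map that sends a sequence $\m X\in\mathbb R^{d\times n}$, of any length $n$, to a sequence of the same shape. We write $\m X_{(i)}$ for the $i$th column. The normalisations $\LN$ and $\LN'$ act on each column, and for our purposes they may be arbitrary maps $\mathbb R^d\to\mathbb R^d$. The residual stream after the contextual layer and the MLP are
\begin{equation}
\m R(\m X)=\m X+\m A\big(\LN(\m X)\big),
\qquad
\m M(\m z)=\m W'\sigma(\m W\m z+\m b)+\m b',
\label{eq:parts}
\end{equation}
with $\m W\in\mathbb R^{h\times d}$, $\m W'\in\mathbb R^{d\times h}$, $\m b\in\mathbb R^h$, $\m b'\in\mathbb R^d$ and any activation $\sigma$. The \textit{Pre-LN contextual block} is
\begin{equation}
\m T_{\m W,\m b'}(\m X)_{(i)}=\m r+\m M\big(\LN'(\m r)\big),
\qquad \m r=\m R(\m X)_{(i)}.
\label{eq:block}
\end{equation}
The $\ell$th block $\m T^\ell$ of a network has its own maps and parameters, on which we suppress the index $\ell$. It receives a context $\m C_\ell\in\mathbb R^{d\times(N-1)}$ followed by a query $\m x_\ell\in\mathbb R^d$. As in \cite{innocenti}, we name the residual stream and the MLP input, without and with the context:
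\begin{equation}
\m p=\m R(\m x_\ell),\qquad \m f=\LN'(\m p),\qquad
\m q_i=\m R(\m C_\ell,\m x_\ell)_{(i)},\qquad \m g_i=\LN'(\m q_i).
\label{eq:vectors}
\end{equation}

\begin{tcolorbox}[sharp corners=all,colback=black!5,colframe=black!5]
\begin{theorem}[Innocenti and Achour \cite{innocenti}]
\label{thm:main}
Take any block $\ell$ and any position $1\le i\le N$. Suppose that $\m f\ne\m 0$, put $\m f^+=\m f^T/\|\m f\|^2$, and let
\begin{equation}
\Delta\m W_i=\m W(\m g_i-\m f)\,\m f^+,
\qquad
\Delta\m b'_i=\m q_i-\m p.
\label{eq:updates}
\end{equation}
Then
\begin{equation}
\m T^\ell_{\m W,\m b'}(\m C_\ell,\m x_\ell)_{(i)}
=\m T^\ell_{\m W+\Delta\m W_i,\,\m b'+\Delta\m b'_i}(\m x_\ell).
\label{eq:main}
\end{equation}
The matrix $\Delta\m W_i$ has rank one, unless $\m W\m g_i=\m W\m f$, when it is zero.
\end{theorem}
\end{tcolorbox}

This is the full statement of \cite{innocenti}, with two conventions made explicit. The condition $\m f\ne\m 0$ is needed there too, since the update divides by $\|\m f\|^2$. The update can also vanish, for example when $\m A=\m 0$ and $i=N$.

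The proof (\S\ref{sec:proof}) uses the fact that $\m W$ is a left factor of $\Delta\m W_i$. The weight update is therefore a change to the \textit{input} of the original MLP, which moves $\m f$ to $\m g_i$. The bias update is added to the skip connection, where it moves $\m p$ to $\m q_i$. The same argument covers the stacked form of the theorem, other architectures and whole networks (\S\ref{sec:positions}--\ref{sec:stack}).

The ingredients have earlier sources. The cancellation $\m f^+\m f=1$ drives all of \cite{dherin,goldwaser,innocenti}, and the separate roles of the two updates are explained in \cite{goldwaser,innocenti}. The matrix $\m W+\Delta\m W_i$ is an instance of Broyden's secant update \cite{broyden}. Factorised updated weights appear in \cite[Appendix C]{dherin}, where they describe the effect of successive prompt tokens. The relation between weight updates and activation shifts is also studied in \cite{adila}.

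In summary, Theorem \ref{thm:main} needs neither the intermediate stages of \cite{innocenti} nor the controllability framework of \cite{goldwaser}. Compared with the direct computations of \cite{dherin,goldwaser}, once these are adapted to the present block, the gain is modest: their two steps become one, and we claim no new mechanism. Proposition \ref{prop:converse} in \S\ref{sec:converse} shows that, for the usual activations, every valid update that is independent of $\m W'$ and $\m b$ must reproduce our two shifts.

\appendix

\section{Appendix}

\subsection{Proofs and derivations}

The whole proof of Theorem \ref{thm:main} is in \S\ref{sec:proof}. It does not depend on the later sections or on any cited result.

\subsubsection{Proof for any position and any Pre-LN block (Theorem \ref{thm:main})}
\label{sec:proof}

The updates change only the MLP. Since $\m W+\Delta\m W_i=\m W\big(\m I+(\m g_i-\m f)\m f^+\big)$ and $\m f^+\m f=1$,
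\begin{equation}
\begin{split}
\m T^\ell_{\m W+\Delta\m W_i,\,\m b'+\Delta\m b'_i}(\m x_\ell)
&=\m p+(\m q_i-\m p)+\m M\big(\m f+(\m g_i-\m f)\m f^+\m f\big)\\
&=\m q_i+\m M(\m g_i)
=\m T^\ell_{\m W,\m b'}(\m C_\ell,\m x_\ell)_{(i)}.
\end{split}
\label{eq:proof}
\end{equation}
The claim about the rank holds because $\Delta\m W_i$ is the column $\m W(\m g_i-\m f)$ times the nonzero row $\m f^+$. \qed

\subsubsection{Extension to the stacked updates}
\label{sec:positions}

In \cite{innocenti}, the $N$ instances of Eq.~\ref{eq:main} are also listed together, with $\Delta\m W_1,\dots,\Delta\m W_N$ stacked vertically into a matrix $\Delta\m B\in\mathbb R^{hN\times d}$. The row $\m f^+$ does not depend on $i$. Hence $\Delta\m B=\m u\,\m f^+$, where $\m u$ stacks the columns $\m W(\m g_i-\m f)$, and $\Delta\m B$ has rank one unless it is zero.

\subsubsection{Extension to other blocks}
\label{sec:other}

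Eq.~\ref{eq:proof} uses only that the output at a position has the form
\begin{equation}
\m r+\m M(\m z),\qquad \m M(\m z)=\Phi(\m W\m z)+\m b',
\label{eq:general}
\end{equation}
where $\Phi$ is a fixed function and the vectors $\m r,\m z$ are computed from the input without using $\m W$ or $\m b'$. Let $(\m p,\m f)$ be the value of $(\m r,\m z)$ on the query alone, and let $(\m q_i,\m g_i)$ be its value at position $i$ of the full input. Then Theorem \ref{thm:main} and its proof hold word for word. Examples include the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Block & $\m r$ & $\m z$\\
\midrule
No skip connections & $\m 0$ & $\m A(\m X)_{(i)}$\\
Skips without normalisation & $(\m X+\m A(\m X))_{(i)}$ & $\m r$\\
Pre-normalisation of any kind & $\m R(\m X)_{(i)}$ & $\LN'(\m r)$\\
Attention and MLP in parallel & $\m R(\m X)_{(i)}$ & $\LN'(\m X_{(i)})$\\
\bottomrule
\end{tabular}
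\end{center}
The first two rows recover the intermediate results of \cite{innocenti}. A gated MLP with an output bias also has the form of Eq.~\ref{eq:general}, with $\m W$ the vertical stack of its input matrices. Updates for gated and parallel blocks were obtained in \cite{goldwaser}. That work also handles residual blocks with no output bias, which we do not treat.

\subsubsection{Extension to a stack of blocks}
\label{sec:stack}

Eq.~\ref{eq:proof} never uses that the query is the last column of the full input. The updated block may therefore be given any vector $\m y$ in place of $\m x_\ell$, provided that we define $\m p=\m R(\m y)$ and that $\m f=\LN'(\m p)$ is nonzero.

Let $\m X_1=(\m C_1,\m x_1)$ and $\m X_{\ell+1}=\m T^\ell(\m X_\ell)$ be the states of the original network with $L$ blocks, and fix a position $i$. Put $\m y_1=\m x_1$ and $\m y_\ell=(\m X_\ell)_{(i)}$ for $2\le\ell\le L+1$. Update block $\ell$ using $\m y=\m y_\ell$, assuming that each resulting $\m f$ is nonzero. The updated block sends $\m y_\ell$ to $\m y_{\ell+1}$, so the updated network sends $\m x_1$ to $(\m X_{L+1})_{(i)}$. For $i=N$ these are exactly the updates of Eq.~\ref{eq:updates}, and we recover for this architecture the multi-layer equivalence of \cite[Theorem 2]{goldwaser} and \cite[Theorem C.2]{dherin}.

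\subsection{Necessity of the two shifts}
\label{sec:converse}

Dherin et al.\ \cite{dherin} impose equality of pre-activations as a criterion for selecting an update. We show that it is necessary for any update which, like Eq.~\ref{eq:updates}, does not depend on $\m W'$ or $\m b$.

\begin{proposition}
\label{prop:converse}
Let $\sigma$ act entrywise by a function with no nonzero period. Fix the input, the position $i$, and all of the block in Eq.~\ref{eq:block} except $\m W'$ and $\m b$. A pair $\m U\in\mathbb R^{h\times d}$, $\m v\in\mathbb R^d$ satisfies
\begin{equation}
\m T^\ell_{\m W+\m U,\,\m b'+\m v}(\m x_\ell)
=\m T^\ell_{\m W,\m b'}(\m C_\ell,\m x_\ell)_{(i)}
\quad\text{for all $\m W'$ and $\m b$}
\label{eq:universal}
\end{equation}
if and only if $\m v=\m q_i-\m p$ and $\m U\m f=\m W(\m g_i-\m f)$.
\end{proposition}

\begin{proof}
Put $\m e=\m U\m f-\m W(\m g_i-\m f)$ and $\m t=\m W\m g_i+\m b$. The two sides of Eq.~\ref{eq:universal} differ by
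\[
(\m p+\m v-\m q_i)+\m W'\big[\sigma(\m t+\m e)-\sigma(\m t)\big],
\]
which vanishes under the stated conditions. Conversely, suppose that it vanishes for all $\m W'$ and $\m b$. Taking $\m W'=\m 0$ gives $\m v=\m q_i-\m p$. As $\m W'$ is arbitrary, the square bracket is then zero. As $\m b$ is arbitrary, this holds for every $\m t\in\mathbb R^h$. Each entry of $\m e$ is thus a period of $\sigma$, so $\m e=\m 0$.
\end{proof}

The proposition applies to ReLU and GeLU, which are continuous and unbounded and hence not periodic. It also explains the condition on $\m f$ in Theorem \ref{thm:main}: if $\m f=\m 0$ and $\m W\m g_i\ne\m 0$, then no update of any rank satisfies Eq.~\ref{eq:universal}.

\end{document}
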